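# Personal treatment effects without a placebo arm: sharp minimax exponents under unknown effect and error laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgroup-effects models predict a patient's personal effect $\beta$ in $y=x\beta+\varepsilon$ by imposing parametric laws on $\beta$ and $\varepsilon$. We determine how well this can be done when both laws are unknown, each patient is observed once, and nobody receives dose zero. There are $J\ge2$ doses in geometric progression, with $n$ patients each; any two distinct positive doses qualify. Effects are bounded and independent of the errors. The errors have tails of order at most $\exp(-c|y|^a)$, $0<a\le2$, and a characteristic function of order at most $\exp(-c|t|^\gamma)$, $1<\gamma\le2$. When the constant defining this class is large enough, the minimax $L^1$ risks for the oracle prediction $\mathbb E(\beta\mid y,x)$ at the top dose and for the density of the missing placebo arm both equal $n^{-\kappa/2+o(1)}$, with $\kappa=\kappa(a,\gamma,J)$ explicit. If $a=\gamma=2$, two doses give a nearly parametric rate. If $a=1$ and $\gamma=2$, the rate is $n^{-(2J-1)/(4J)+o(1)}$, so every added dose improves the exponent. If $\gamma=1$, no polynomial rate is possible. Two convex programs attain the optimal exponent.

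*Key words and phrases.* Analytic continuation, blind deconvolution, dose-ranging trial, empirical Bayes, minimax rate, subgroup analysis.

## 1. Introduction

Suppose that patient $i$ is randomized to a dose $x_i$ and that a single outcome is recorded,

$$y_i=x_i\beta_i+\varepsilon_i. \tag{1.1}$$

The slope $\beta_i$ is the patient's personal treatment effect. The error $\varepsilon_i$, which includes the intercept, is the outcome that the patient would have had without treatment. Zhou, Sun, Fu and Song (2022) use this model, with covariates, to ask which patients benefit from a therapy. Their subgroup-effects model (SGEM) takes the errors to be normal and the effects to follow a $K$-component normal mixture. They fit it by the pairwise fusion method of Ma and Huang (2017), followed by the EM algorithm.

That analysis rests on parametric assumptions, and its authors report that predicted labels are poor when subgroups overlap. However, a decision about a patient does not need a label. Under squared loss, or a payoff linear in the effect, it needs only the conditional mean $\mathbb E(\beta_i\mid y_i,x_i)$. We ask whether this quantity can be learned with no parametric model for either term of (1.1).

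The motivating trial of Zhou et al. (2022) points to the hard form of this question. Its control patients still obtain calcium from food, so on the scale of total intake no arm has dose zero. The same holds in dose-ranging trials where treatment cannot be withheld. Every observation then contains both an effect and an error, and neither law is ever seen alone.

Most empirical Bayes theory takes the error law as known. For normal errors, nearly parametric guarantees are available for prediction (Jiang and Zhang (2009), Chen and Wu (2026)) and for selection (Chen et al. (2025)). This is so even though the law of the effects can be estimated only at a logarithmic rate (Fan (1991)). Unknown errors have been handled through replicated measurements (Ignatiadis et al. (2023)) or approximate normality of averages (Chen, Deb and Ignatiadis (2026)). With a continuously distributed dose, the conditional mean is a quantile derivative (Hoderlein and Mammen (2007)). None of these routes is available here.

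Identification is not the obstacle. The $k$th cumulant of $y$ is $x^k$ times that of $\beta$ plus that of $\varepsilon$, so two doses determine the moments of $\beta$. Arguments of this kind go back at least to Beran and Hall (1992). The closest quantitative results that we know concern the latent density. Gaillac and Gautier (2022) treat continuous regressors of limited range, and Gassiat, Le Corff and Lehéricy (2022) obtain logarithmic rates for multivariate signals in unknown noise. To our knowledge, no polynomial rate has been established for predicting personal effects from finitely many nonzero doses with both laws nonparametric.

Our results hold for geometric doses, bounded effects independent of the errors, and errors satisfying the tail and smoothness bounds (2.1) below.

(i) We construct an estimator from two convex programs. At a polynomial rate, it recovers the conditional moments of a personal effect and the outcome density at every dose in a bounded range, including dose zero. It needs no starting values, number of subgroups or separation between subgroups.

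(ii) We prove that its exponent is minimax for the conditional mean at the top dose and for the placebo density. The exponent depends on the number of doses, but not on their ratio.

(iii) We locate the two extremes. Sub-Gaussian errors with a normal component allow a nearly parametric rate from only two doses. Errors whose characteristic function is only known to decay exponentially allow no polynomial rate, for any fixed number of geometric doses.

Section 2 formulates the problem, Section 3 describes the estimator, and Section 4 states the theorems. Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Formulation

### 2.1. Model

We scale the top dose to one and write the doses as $x_j=\lambda^{j-1}$, $j=1,\dots,J$, with $0<\lambda<1$. Let $G$ and $F$ be the laws of $\beta$ and $\varepsilon$, with characteristic functions $u$ and $v$. The outcome in arm $j$ has characteristic function

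$$w_j(t)=u(x_jt)\,v(t).$$

For $M\ge2$, let $\mathcal F(a,\gamma,M)$ be the convex set of laws satisfying

$$\mathbb E\exp(|\varepsilon/M|^a)\le M,\qquad |v(t)|\le M\exp(-|t/M|^\gamma)\quad(t\in\mathbb R). \tag{2.1}$$

Every such law has a density $f$. Finite normal mixtures satisfy (2.1) with $a=\gamma=2$, for some $M$. So does any sub-Gaussian variable plus an independent normal variable. A normal variable plus an independent gamma or Laplace variable satisfies it with $a=1$, $\gamma=2$. The errors may be skewed or multimodal, and both $u$ and $v$ may have zeros.

### 2.2. Targets

Let $g_x$ be the density of $y=x\beta+\varepsilon$. Thus $g_0=f$ is the density of the placebo arm that was not run. For an integer $k\ge0$, define

$$\mu_{x,k}(y)=\mathbb E(\beta^k\mid x\beta+\varepsilon=y),\qquad h_{x,k}=\mu_{x,k}\,g_x.$$

The Fourier transform of $h_{x,k}$ is

$$\int e^{ity}h_{x,k}(y)\,dy=(-i)^k u^{(k)}(xt)\,v(t). \tag{2.2}$$

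The function $\mu_x=\mu_{x,1}$ is the prediction made by an oracle who knows $G$ and $F$. Together with $\mu_{x,2}$, it gives the conditional variance of the personal effect. We measure an estimate $\hat\mu$ by $\int|\hat\mu-\mu_{x,k}|\,g_x$, its mean absolute distance from the oracle for a new patient.

## 3. Implementation

Let $\hat w_j$ be the empirical characteristic function in arm $j$. In both stages it suffices to take a measurable choice that comes within $1/n$ of the infimum.

### 3.1. First stage: the effects

Neighboring arms satisfy $u(x_jt)w_{j+1}(t)=u(x_{j+1}t)w_j(t)$. This relation is linear in $G$ and does not involve $F$. Let $\hat G$ minimize

$$\max_{j<J}\ \sup_{|t|\le\log n}\big|\tilde u(x_jt)\hat w_{j+1}(t)-\tilde u(x_{j+1}t)\hat w_j(t)\big| \tag{3.1}$$

over all probability laws on $[-M,M]$, where $\tilde u$ is the characteristic function of the candidate law. Write $\hat u$ for that of $\hat G$. Eliminating a common factor in this way is the cross-relation method of blind channel identification (Xu et al. (1995)). Gassiat, Le Corff and Lehéricy (2022) use a related contrast.

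### 3.2. Second stage: the errors

Fix $a_0>0$ and $\gamma_0>1$. Let $\hat F$ minimize

$$\sup_{|t|\le\log n}\big|\hat u(t)\tilde v(t)-\hat w_1(t)\big| \tag{3.2}$$

over $\mathcal F(a_0,\gamma_0,eM)$. This set contains $\mathcal F(a,\gamma,M)$ whenever $a\ge a_0$ and $\gamma\ge\gamma_0$. Both (3.1) and (3.2) are convex problems.

The estimates $\hat g_x$, $\hat h_{x,k}$ and $\hat\mu_{x,k}$ are the quantities of Section 2.2 computed under $(\hat G,\hat F)$. We set $\hat\mu_{x,k}=0$ where $\hat g_x=0$.

## 4. Theoretical guarantees

We use the following conditions.

(C1) Each of the $J\ge2$ doses $x_j=\lambda^{j-1}$ is given to $n$ patients, with $J$ and $\lambda$ fixed. The pairs $(\beta_i,\varepsilon_i)$ are independent draws from the product law $G\otimes F$ in every arm.

(C2) $G$ is supported on $[-M,M]$.

(C3) $F\in\mathcal F(a,\gamma,M)$, where $0<a\le2$ and $1<\gamma\le2$.

Condition (C2) admits any number of discrete subgroups, however close or rare, and any bounded variation within them.

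To define the exponent, put

$$\theta_1=\frac1\gamma+\frac1a-1,\qquad \theta_0=\min\Big(\theta_1,\frac1\gamma\Big).$$

Both are positive unless $a=\gamma=2$. In that case set $\kappa=1$. Otherwise define $\kappa\in(0,1)$ by

$$\frac{\kappa}{1-\kappa}=\Big(1-\frac1\gamma\Big)\Big\{\frac1{\theta_0}+\frac{2(J-1)}{\theta_1}\Big\}. \tag{4.1}$$

Suprema over $(G,F)$ below are taken over all pairs satisfying (C2) and (C3).

**Theorem 1.** *Assume (C1)–(C3), $0<a_0\le a$ and $1<\gamma_0\le\gamma$. For every fixed $X>0$ and integer $k\ge1$,*

$$\sup_{G,F}\ \mathbb E\sup_{0\le x\le X}\Big\{\|\hat g_x-g_x\|_1+\int|\hat\mu_{x,k}-\mu_{x,k}|\,g_x\Big\}\le n^{-\kappa/2+o(1)}.$$

The estimator does not use $a$ or $\gamma$, so it adapts to both over the stated range. No other procedure has a better exponent.

**Theorem 2.** *Assume (C1)–(C3) and $M\ge M_0(a)$, where $M_0(a)$ depends only on $a$. Then, with infima over all estimators,*

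$$\inf_{\hat\mu}\sup_{G,F}\mathbb E\int|\hat\mu-\mu_1|\,g_1\ge n^{-\kappa/2-o(1)},\qquad \inf_{\hat f}\sup_{G,F}\mathbb E\|\hat f-f\|_1\ge n^{-\kappa/2-o(1)}.$$

**Table 1.** The minimax exponent $\kappa/2$ when $\gamma=2$.

| Error tails | $J=2$ | $J=3$ | $J=4$ |
|---|---|---|---|
| $a=2$ | $1/2$ | $1/2$ | $1/2$ |
| $a=1$ | $3/8$ | $5/12$ | $7/16$ |
| $a=1/2$ | $5/16$ | $7/20$ | $3/8$ |

Formula (4.1) has the following interpretation. The data reveal the ratio $u(t)/u(\lambda t)$ only where $v(t)$ is not too small. If $v$ nearly vanishes on a long interval and then recovers near a frequency $T$, the function $u$ must be continued analytically across the gap. The recovery makes the frequency $T$ matter for prediction, but it also supplies information. It gives $2(J-1)$ windows of observation, around $\pm x_1T,\dots,\pm x_{J-1}T$, in addition to the window at the origin. The two terms in braces in (4.1) count these two kinds of window.

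Theorem 1 gives guarantees for the questions asked in subgroup analysis.

**Corollary 1.** *Under the conditions of Theorem 1, fix a dose $x\ge0$. Each of the following has expectation at most $n^{-\kappa/2+o(1)}$, uniformly in $(G,F)$:*

1. *the excess mean squared error of $\hat\mu_x(y)$ over the oracle, as a prediction of a new patient's $\beta$;*
2. *for any cost $c$, the loss in expected net benefit $\mathbb E\{(\beta-c)\mathbf 1(\text{continue})\}$ from continuing treatment when $\hat\mu_x(y)>c$, relative to the oracle rule;*
3. *the supremum over Borel sets $A$ of $\big|\int_A\hat h_{x,1}-\mathbb E\{\beta\mathbf 1(y\in A)\}\big|$.*

Part 3 covers sets chosen from the same data, such as the outcomes labeled "benefit" by a fitted SGEM. Dividing by $\int_A\hat g_x$ estimates the true mean effect in such a subgroup, provided its probability is bounded below. The SGEM need not be correct.

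The restriction $\gamma>1$ cannot be removed.

**Corollary 2.** *Assume (C1), (C2) and $F\in\mathcal F(a,1,M)$, with $0<a\le2$ and $M\ge eM_0(a)$. Then both minimax risks in Theorem 2 are at least $n^{-o(1)}$.*

## 5. Discussion

Under (C1)–(C3), personal effects can be predicted at a polynomial rate without a subgroup model, a parametric error law, replicates or a placebo. Unless $a=\gamma=2$, spreading a fixed total sample over more geometric doses strictly improves the minimax exponent, and $\kappa\to1$ as $J\to\infty$.

The results have several limits.

- Condition (C2) covers the SGEM with zero within-subgroup variances, but not exactly normal within-subgroup laws.
- Covariates are not modeled, although the theorems can be applied within each of finitely many strata.
- For a design that is not geometric, Theorem 1 applies with $J=2$ to any two of its positive doses. The exact exponent for such designs remains open.
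- Theorem 2 concerns the two stated losses. We do not claim that the bounds in Corollary 1 are sharp.
- The $o(1)$ terms in our proofs decay slowly, so Table 1 is not a sample-size formula. We have not studied numerical performance.

## Appendix: Proofs

### A.1. Notation

Let $\delta\to0$, $N=\log(1/\delta)$ and $\ell=\log N$. We write $A\preceq B$ if $A\le e^{o(N)}B$, uniformly over the laws and frequencies under consideration. The letters $c,C$ denote positive constants that do not depend on $\delta$ or on the laws. Note that $N^C\preceq1$, and that $C^m\preceq1$ and $\ell^{Cm}\preceq1$ whenever $m=O(N/\ell)$.

When $(a,\gamma)\ne(2,2)$, both proofs use integers

$$m_0=\frac{(1-\kappa)N}{\theta_0\ell}+O(1),\qquad m_1=\frac{(1-\kappa)N}{\theta_1\ell}+O(1),\qquad m=m_0+2(J-1)m_1+O(1).$$

By (4.1), up to factors $e^{o(N)}$,

$$N^{-\theta_0m_0}=\delta^{1-\kappa},\qquad N^{-\theta_1m_1}=\delta^{1-\kappa},\qquad N^{-(1-1/\gamma)m}=\delta^\kappa. \tag{A.1}$$

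We use two classical inequalities for a polynomial $P$ of degree at most $d$ on an interval $I$ (Borwein and Erdélyi (1995), Chapter 5). Remez's inequality gives $\sup_I|P|\le(4|I|/|S|)^d\sup_S|P|$ for measurable $S\subset I$. Markov's inequality gives $\sup_I|P'|\le 2d^2|I|^{-1}\sup_I|P|$. Both extend to complex coefficients by rotating and taking real parts.

### A.2. Three lemmas

The first lemma shows that a characteristic function cannot be large at an isolated frequency.

**Lemma 1.** *Let $w$ be the characteristic function of a law satisfying the first inequality in (2.1), or a difference of two such functions. Put $r=N^{1-1/a}/\ell$. If $|w(t_0)|\ge\delta$, there is a set $S\subset[t_0-r,t_0+r]$ of measure at least $r$ on which $|w|\succeq|w(t_0)|$.*

*Proof.* The tail condition gives $\mathbb E|\varepsilon|^d\le M^{d+1}\Gamma(d/a+1)$, so $\mathbb E|\varepsilon|^d/d!\le(Cd^{1/a-1})^d$. Take $d=\lceil3N/\log\ell\rceil$, and let $P$ be the Taylor polynomial of $w$ at $t_0$ of degree $d-1$. On the interval,

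$$|w-P|\le2(Crd^{1/a-1})^d\le2(C\log\ell/\ell)^d\le\delta^2.$$

Since $P(t_0)=w(t_0)$, Remez's inequality shows that $|P|>\tfrac12 8^{-d}|w(t_0)|$ on a subset of measure at least $r$. As $8^d\preceq1$ and $|w(t_0)|\ge\delta$, on this subset $|w|\ge\tfrac14 8^{-d}|w(t_0)|$. ∎

The second lemma extrapolates an entire function from several windows. Extrapolation from a single window is studied by Batenkov, Demanet and Mhaskar (2019).

**Lemma 2.** *Let $D$ be entire, with $|D(z)|\le2e^{2M|z|}$. Let $1\le H\le N^\omega$ for a fixed $\omega<1$. Let $S_1,\dots,S_p\subset[-H,H]$ be a fixed number of sets, at mutual distance at least $cH$, with $|S_l|\ge r_l>0$. Let $d_l\ge1$ be integers with $d=\sum_ld_l=O(N/\ell)$. For every fixed $C_1$,*

$$\max_{|z|\le C_1H}|D(z)|\preceq(H/N)^d+\sum_l(H/r_l)^{d_l}\sup_{S_l}|D|.$$

*Proof.* Working from left to right, choose $d_l$ nodes in $S_l$ with consecutive gaps at least $r_l/(2d_l)$. The product of the distances from the $i$th of them to the others in $S_l$ is at least

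$$\{r_l/(2d_l)\}^{d_l-1}(i-1)!\,(d_l-i)!\ge(cr_l)^{d_l-1}.$$

Interpolate $D$ at all $d$ nodes. On $|z|\le C_1H$, the Lagrange polynomial of a node in $S_l$ is at most

$$\frac{(CH)^{d-1}}{(cr_l)^{d_l-1}(cH)^{d-d_l}}\le C^d(H/r_l)^{d_l}.$$

Let $\pi$ be the monic polynomial vanishing at the nodes. Hermite's formula expresses the interpolation error as

$$\frac1{2\pi i}\oint_{|\zeta|=N/\ell}\frac{\pi(z)D(\zeta)}{\pi(\zeta)(\zeta-z)}\,d\zeta.$$

Its modulus is at most $Ce^{2MN/\ell}(CH\ell/N)^d\preceq(H/N)^d$. ∎

The third lemma passes from the cross-relation to the characteristic function itself.

**Lemma 3.** *Let $u$ and $\tilde u$ be characteristic functions of laws on $[-M,M]$, and put*

$$D(z)=\tilde u(z)u(\lambda z)-u(z)\tilde u(\lambda z). \tag{A.2}$$

*For $H\ge1$, we have $\max_{|z|\le H}|\tilde u-u|\le e^{CH}\max_{|z|\le2H}|D|$.*

*Proof.* The product $U(z)=\prod_{l\ge1}u(\lambda^lz)$ is entire, and $U(0)=1$. We claim that

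$$\{\tilde u(z)-u(z)\}U(z)=\sum_{k\ge0}D(\lambda^kz)\prod_{l\ge0,\ l\ne k,k+1}u(\lambda^lz). \tag{A.3}$$

Near zero, put $q=\tilde u/u$. Then $q(z)-q(\lambda z)=D(z)/\{u(z)u(\lambda z)\}$. Telescoping and multiplying by $uU$ gives (A.3) near zero.

Since $D(0)=0$, Schwarz's lemma gives $|D(\lambda^kz)|\le\lambda^k\max_{|\zeta|\le2H}|D|$ for $|z|\le2H$. On that disc, $U$ and all the products in (A.3) are bounded by $A=e^{2MH/(1-\lambda)}$. Hence the series converges locally uniformly, (A.3) holds everywhere, and on the disc

$$|(\tilde u-u)U|\le A(1-\lambda)^{-1}\max_{|\zeta|\le2H}|D|.$$

It remains to divide by $U$. On the circle $|\zeta|=2H$, the function $\log(A/|U|)$ is nonnegative. Its mean is at most $\log A$, because $U(0)=1$. The Poisson kernel of a point $|z|\le H$ is at most 3, so the Poisson average of $-\log|U|$ is at most $2\log A$. Subharmonicity of $\log|\tilde u-u|$ now gives $|\tilde u(z)-u(z)|\le A^3(1-\lambda)^{-1}\max_{|\zeta|\le 2H}|D|$. ∎

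### A.3. Proof of Theorem 1

Take $\delta=n^{-1/2}\log n$. Hoeffding's inequality on a grid of mesh $n^{-2}$, together with Markov's inequality for the sample mean of $|y_i|$, shows that

$$\max_j\sup_{|t|\le\log n}|\hat w_j(t)-w_j(t)|\le\delta \tag{A.4}$$

with probability $1-O(1/n)$. The losses are bounded, so it suffices to work on this event.

At the true $G$, the criterion (3.1) is at most $2\delta$. Hence it is at most $3\delta$ at $\hat G$. Define $D$ by (A.2) with $\tilde u=\hat u$. Replacing $\hat w_j$ by $w_j$ in (3.1) gives

$$|D(x_jt)v(t)|\le5\delta\qquad(1\le j<J,\ |t|\le N). \tag{A.5}$$

**Step 1: the effects.** We show that, for each fixed $k\ge0$ and $X\ge1$,

$$\sup_{t\in\mathbb R}\ \sup_{0\le x\le X}|(\hat u-u)^{(k)}(xt)\,v(t)|\preceq\delta^\kappa. \tag{A.6}$$

By conjugate symmetry, consider $t=t_0\ge0$. If $|v(t_0)|<\delta$, the bound is immediate. Otherwise (2.1) gives $t_0\le CN^{1/\gamma}$.

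Let $r$ be as in Lemma 1. If $a>1$, put $R=r$. If $a\le1$, let $R$ be a constant such that $|v|\ge1/2$ on $[-R,R]$ for all laws in the class. In either case $r\le R$ for large $N$. There is a set $S_0\subset[-R,R]$ of measure at least $R$ on which $|v|\succeq1$; for $a>1$ this is Lemma 1 at the origin. By (A.5), $|D|\preceq\delta$ on $S_0$.

Let $C_2$ be a large constant depending on $\lambda$ and $J$. First suppose $t_0\le C_2\max(R,1)$. Apply Lemma 2 with $H=C_2\max(R,1)$, the single set $S_0$, and $\lceil2N/\ell\rceil$ nodes. Since $H/R=O(1)$ and $H\le CN^{1/2}$, we obtain $\max_{|z|\le C_1H}|D|\preceq\delta$.

Now suppose $t_0>C_2\max(R,1)$, and put $H=2t_0$. Let $S$ be the set given by Lemma 1 for $v$ at $t_0$. By (A.5) and conjugate symmetry,

$$|D|\preceq\delta/|v(t_0)|\quad\text{on each set }\pm x_jS,\quad 1\le j<J.$$

These $2(J-1)$ sets have measure at least $cr$. For $C_2$ large, they and $S_0$ are at mutual distance at least $cH$. Moreover,

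$$H/R\le C\ell N^{\theta_0},\qquad H/r\le C\ell N^{\theta_1},\qquad H/N\le CN^{-(1-1/\gamma)}.$$

Apply Lemma 2 with $m_0$ nodes in $S_0$ and $m_1$ nodes in each other set. By (A.1),

$$\max_{|z|\le C_1H}|D|\preceq\delta^\kappa+\delta^{\kappa-1}\delta+\delta^{\kappa-1}\delta/|v(t_0)|\preceq\delta^\kappa/|v(t_0)|.$$

If $a=\gamma=2$, then $\theta_0=\theta_1=0$, and the same bound holds with $\kappa=1$ on using $\lceil2N/\ell\rceil$ nodes in each set.

In all cases $\max(t_0,1)\le H=o(N)$, so $e^{CH}\preceq1$. Lemma 3 therefore gives

$$|v(t_0)|\max_{|z|\le Xt_0+1}|\hat u(z)-u(z)|\preceq\delta^\kappa.$$

Cauchy's estimate on discs of radius one yields (A.6).

**Step 2: the errors.** The true $F$ is feasible in (3.2). By (A.4) and (A.6) with $k=0$,

$$\sup_{|t|\le N}|\hat u(t)\{\hat v(t)-v(t)\}|\preceq\delta^\kappa. \tag{A.7}$$

Suppose that $B=|\hat v(t_0)-v(t_0)|\ge\delta$. Then $|t_0|\le CN^{1/\gamma_0}$. Lemma 1, with $a_0$ in place of $a$, gives a set $S$ of measure at least $r_0=N^{1-1/a_0}/\ell$ on which $|\hat v-v|\succeq B$. This set lies in $[-H,H]$ with $H=CN^{1/\gamma_0}$. By (A.7), $|\hat u|\preceq\delta^\kappa/B$ on $S$.

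Fix $\eta>0$, and apply Lemma 2 to $\hat u$ with $d=\lceil\eta N/\ell\rceil$ nodes in $S$. Evaluating at zero gives

$$1\preceq\delta^{\eta(1-1/\gamma_0)}+\delta^{\kappa-C\eta}/B,$$

where $C$ does not depend on $\eta$. The first term tends to zero even after multiplication by $e^{o(N)}$. Thus $B\preceq\delta^{\kappa-C\eta}$. Since $\eta$ is arbitrary,

$$\sup_t|\hat v(t)-v(t)|\preceq\delta^\kappa. \tag{A.8}$$

**Step 3: inversion.** By (2.2), (A.6) and (A.8), the Fourier transform of $\hat h_{x,k}-h_{x,k}$ is $\preceq\delta^\kappa$, uniformly in $t$ and $0\le x\le X$. It is also bounded by $C\exp(-c|t|^{\gamma_0})$. Splitting the inversion integral at $|t|=N$ gives $\|\hat h_{x,k}-h_{x,k}\|_\infty\preceq\delta^\kappa$.

By the tail conditions, both functions have absolute mass $O(\delta)$ outside $[-N^{2/a_0},N^{2/a_0}]$. Hence

$$\sup_{0\le x\le X}\|\hat h_{x,k}-h_{x,k}\|_1\preceq\delta^\kappa. \tag{A.9}$$

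The case $k=0$ is the bound for $g_x$. Finally, $|\hat\mu_{x,k}|\le M^k$, so

$$|\hat\mu_{x,k}-\mu_{x,k}|\,g_x\le|\hat h_{x,k}-h_{x,k}|+M^k|\hat g_x-g_x|.$$

Integrating completes the proof. ∎

### A.4. Proof of Corollary 1

The excess squared error is $\int(\hat\mu_x-\mu_x)^2g_x\le2M\int|\hat\mu_x-\mu_x|g_x$. The loss in net benefit is the integral of $|\mu_x-c|g_x$ over the set where the two rules disagree. On that set, $|\mu_x-c|\le|\hat\mu_x-\mu_x|$. Part 3 follows from (A.9). ∎

### A.5. Proof of Theorem 2

We use Le Cam's two-point method (Tsybakov (2009), Chapter 2). If the losses under two models sum to at least $d_*$ for every estimate, the minimax risk is at least $d_*(1-\mathrm{TV})/2$. Here TV is the total variation distance between the two laws of the data.

If $a=\gamma=2$, compare $\beta\equiv0$, $\varepsilon\sim\mathcal N(0,1)$ with $\beta\equiv cn^{-1/2}$, $\varepsilon\sim\mathcal N(cn^{-1/2},1)$, for small $c$. This gives both bounds.

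Assume from now on that $(a,\gamma)\ne(2,2)$. We construct two models whose squared Hellinger distance in each arm is $\preceq\delta^2$, but whose targets differ by $\succeq\delta^\kappa$. The effect laws have nearly matching low-order moments, as in the lower bounds of Wu and Yang (2020). The additional step is to cancel their difference at a high frequency, in all arms at once, by changing the error law.

Put

$$T=\frac{N^{1/\gamma}}\ell,\qquad W=\Big(\frac N\ell\Big)^{1/a-1/2},\qquad s=(N\ell)^{-1/2},\qquad \rho=e^{-N/\sqrt\ell},$$

$$r_*=4\sqrt N/W,\qquad R_*=\ell^2N^{\max(1-1/a,\,0)}.$$

Then $W\ge1$ and $\rho\succeq1$. For large $N$, we have $r_*\le R_*/2$ and $R_*\le T$. Up to powers of $\ell$, the ratios $R_*/T$ and $r_*/T$ equal $N^{-\theta_0}$ and $N^{-\theta_1}$.

**Step 1: a polynomial.** Take $m_0$ even. For a constant integer $k_1\ge J$, chosen below, define

$$p(z)=z^{m_0}\prod_{j=0}^{J-2}(z^2-\lambda^{2j})^{m_1}\cdot(z^2-\lambda^{2J-2})\prod_{k=J}^{k_1}(z^2-\lambda^{2k})^2,\qquad Q(z)=\sum_{k\ge0}p(\lambda^kz).$$

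Both are real, even polynomials. Call their degree $m$; this agrees with Section A.1. We have $Q(z)-Q(\lambda z)=p(z)$, and $Q$ is divisible by $z^{m_0}$. The absolute values of its coefficients sum to at most $2^{m+1}$.

In the sum $Q'(1)=\sum_k\lambda^kp'(\lambda^k)$, all terms with $k\le k_1$ vanish except $k=J-1$. That term has modulus at least $c(k_1)c_*^m$, where $c_*>0$ depends only on $\lambda$ and $J$. Since $|zp'(z)|\le mz^{m_0}$ on $[0,1]$, the terms with $k>k_1$ total at most $2m\lambda^{k_1m_0}$. The ratio $m_0/m$ has a positive limit that does not depend on $k_1$. We can therefore fix $k_1$ so that $\lambda^{k_1m_0}\le(c_*/2)^m$, and then $|Q'(1)|\succeq1$.

Set

$$P(t)=\Delta\,Q(t/T),\qquad \Delta=\{T/(N\ell^2)\}^m.$$

By (A.1), $\Delta=\delta^\kappa e^{o(N)}$. Consequently,

$$|P'(T)|\succeq\delta^\kappa,\qquad \max_{|z|\le2T}|P|\preceq\delta^\kappa,\qquad \max_{|z|\le R_*}|P|\preceq\Delta(R_*/T)^{m_0}\preceq\delta. \tag{A.10}$$

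For $j\le J$, we have $P(z)-P(x_jz)=\Delta\sum_{l=0}^{j-2}p(\lambda^lz/T)$. Each summand has a zero of order $m_1$ at $\pm T$. Hence

$$\max_{|z\mp T|\le r_*}|P(z)-P(x_jz)|\le\Delta C^m(r_*/T)^{m_1}\preceq\delta. \tag{A.11}$$

The coefficient bound also gives, for real $t$ and large $N$,

$$|P(t)|\le1/4\quad(|t|\le N),\qquad |P(t)|\le|t|^m\quad(|t|>N). \tag{A.12}$$

**Step 2: a Gaussian bound.** Let $\varphi_\sigma$ denote the $\mathcal N(0,\sigma^2)$ density, and let $\xi\sim\mathcal N(0,1)$. The Hermite polynomials satisfy $\mathrm{He}_k(y)=\mathbb E(y+i\xi)^k$. Therefore

$$|\mathrm{He}_k(y)|\le(|y|+\sqrt k)^k\le(2\sqrt k)^ke^{3y^2/8}. \tag{A.13}$$

Let $B$ be a polynomial of degree at most $N$, let $t_0$ be real, and let $\sigma\in\{W,2W\}$. Write $\|B\|=\max_{|z-t_0|\le r_*}|B(z)|$. Let $\psi$ be the function with Fourier transform $B(t)e^{-\sigma^2(t-t_0)^2/2}$. Then

$$\int\frac{|\psi|^2}{\varphi_{2W}}\le C\|B\|^2,\qquad\text{and}\qquad|\psi|\le C\|B\|\varphi_{2W}\ \text{ if }\sigma=W. \tag{A.14}$$

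To see this, expand $B(t)=\sum_kB_k(t-t_0)^k$. Then $|B_k|\le\|B\|r_*^{-k}$ and $\psi(y)=e^{-it_0y}\sum_kB_ki^k\varphi_\sigma^{(k)}(y)$. The first bound follows from $\int(\varphi_\sigma^{(k)})^2/\varphi_\sigma=k!/\sigma^{2k}$ and $\varphi_\sigma\le2\varphi_{2W}$. The second follows from (A.13), which gives $|\varphi_W^{(k)}|\le2(r_*/2)^k\varphi_{2W}$ for $k\le N$.

**Step 3: the effect laws.** Put $u_0(t)=e^{-s^2t^2/2}$ and $u_1=u_0(1+P)$. The function $u_1$ is the transform of a real function $\varphi_s(b)\{1+e(b)\}$ with integral one. By the first inequality in (A.13) and the coefficient bound,

$$|e(b)|\le2^{m+1}\Delta\{(1+|b|)N\ell/T\}^m=2\{2(1+|b|)/\ell\}^m.$$

Thus $|e|\le1/2$ on $[-1,1]$, and $|e(b)|\le|b|^m$ elsewhere. Since $s^{-2}=N\ell$,

$$\int_{|b|>1}(1+|b|)\{1+|e(b)|\}\varphi_s(b)\,db=O(\delta^3).$$

Restrict $\varphi_s$ and $\varphi_s(1+e)$ to $[-1,1]$ and normalize. This gives probability laws $G$ and $\tilde G$ satisfying (C2). The operation changes each measure by $O(\delta^3)$ in total variation. It also changes $u_0$, $u_1$ and their first derivatives by $O(\delta^3)$ on the real line.

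**Step 4: the error laws.** We use a product of the type introduced by Ingham (1934). For $a<2$, let

$$\phi(y)=\prod_{k\le N}\Big\{\frac{\sin(k^{-1/a}y)}{k^{-1/a}y}\Big\}^2.$$

This is the characteristic function of $\Xi=\sum_{k\le N}k^{-1/a}(U_k+U_k')$, where the $U_k,U_k'$ are independent and uniform on $[-1,1]$. For $a=2$, take $\phi=1$ and $\Xi=0$. In both cases $|\Xi|\le R_*/2$. Also, $\Xi$ is sub-Gaussian with a constant depending only on $a$, because $\sum k^{-2/a}<\infty$ for $a<2$. Thus $\phi\ge1/2$ near zero, and $Z=\int\phi\varphi_W\ge c/W$.

Define the density

$$f(y)=c_N\Big\{\frac{\phi(y)\varphi_W(y)}Z+\rho\varphi_{2W}(y)+\frac\rho8\varphi_W(y)\cos(Ty)\Big\},$$

where $c_N\in[1/2,1]$ is the normalizing constant. We have $f\ge c\rho\varphi_{2W}$. Its characteristic function is $v=c_N(v_0+v_1)$, where

$$v_0(t)=Z^{-1}\mathbb Ee^{-W^2(t-\Xi)^2/2}+\rho e^{-2W^2t^2},\qquad v_1(t)=\frac\rho{16}\sum_\pm e^{-W^2(t\mp T)^2/2}.$$

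With $l_0=\lceil1/\kappa\rceil$, put

$$V=\sum_{l=0}^{l_0}(-P)^l,\qquad\tilde v=c_N(v_0+v_1V).$$

Let $\tilde f$ be the inverse transform of $\tilde v$. It is real and has integral one, since $\tilde v$ is real and even and $V(0)=1$. By (A.10) and (A.14), $|\tilde f-f|=o(1)\rho\varphi_{2W}$. So $\tilde f$ is a density, and $\tilde f\le2f$.

We check the tail condition in (2.1). Let $a<2$. Every factor of $\phi$ with $k\le(|y|/e)^a$ is at most $e^{-2}$. For $|y|\ge eN^{1/a}$, we have $y^2/W^2\ge|y|^a$. Together these facts give $\phi\varphi_W/Z\le Ce^{-c|y|^a}$. Young's inequality gives $|2W\xi|^a\le\xi^2/4+CN/\ell$, so

$$\rho\,\mathbb E\exp(|2W\xi|^a)\le C\rho e^{CN/\ell}\to0.$$

Hence both densities satisfy the tail condition for $M\ge M_0(a)$. For $a=2$ this is immediate, since $W=1$.

We next check the smoothness condition. For $a<2$, the first term of $v_0$ is at most a constant times the density of $\Xi+\xi/W$. Conditioning on all variables except $U_1$ bounds this density by

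$$\tfrac12\Pr(|\Xi-U_1+\xi/W|\ge|t|-1)\le Ce^{-ct^2}.$$

Thus $v_0(t)\le Ce^{-ct^2}$, which is also clear for $a=2$. For $|t|\le2T$, (A.12) gives $v_1\max(1,|V|)\le\rho\le e^{-|t|^\gamma}$. For $|t|>2T$, it gives $v_1\max(1,|V|)\le e^{-t^2/16}$ when $N$ is large. So both laws lie in $\mathcal F(a,\gamma,M)$ for $M\ge M_0(a)$.

**Step 5: the data are close.** Let $f_j$ be the signed density with transform $\{1+P(x_jt)\}\tilde v(t)$. Since $(1+P)V=1-(-P)^{l_0+1}$, the transform of $f_j-f$ is

$$c_N\{P(x_jt)v_0(t)+B_j(t)v_1(t)\},\qquad B_j(t)=\{P(x_jt)-P(t)\}V(t)-\{-P(t)\}^{l_0+1}.$$

The function $v_0$ is a mixture of Gaussian functions centered in $[-R_*/2,R_*/2]$, with total weight at most $CW$. By (A.10), $|P(x_jz)|\preceq\delta$ within distance $r_*$ of these centers. By (A.10) and (A.11), $|B_j|\preceq\delta$ within distance $r_*$ of $\pm T$. All degrees are at most $N$. Now (A.14), Minkowski's inequality and $f\ge c\rho\varphi_{2W}$ give

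$$\int(f_j-f)^2/f\preceq\delta^2. \tag{A.15}$$

Up to $O(\delta^3)$ in $L^1$, the outcome densities in arm $j$ under $(G,F)$ and $(\tilde G,\tilde F)$ are $f*\varphi_{x_js}$ and $f_j*\varphi_{x_js}$. By the Cauchy–Schwarz inequality, convolving both functions with the same density does not increase the integral in (A.15). Replacing $f_j*\varphi_{x_js}$ by its positive part increases neither that integral nor the $L^1$ error. The triangle inequality now shows that the squared Hellinger distance between the two models is $\preceq\delta^2$ in every arm.

**Step 6: the targets are far apart.** Let $g,\tilde g$ be the outcome densities at dose one. Let $h,\tilde h$ be the corresponding functions $h_{1,1}$. We have the identity

$$u_1'\tilde v-u_0'v=\frac{u_0'}{u_0}(u_1\tilde v-u_0v)+u_0P'\tilde v.$$

At $t=T$, the first term is $\preceq\delta$ by (A.15), since $|u_0'/u_0|=s^2T\le1$. For the second term, $u_0(T)\succeq1$ because $\gamma>1$. Also $\tilde v(T)\ge c\rho$, because $v_0\ge0$ and $V(T)\ge1/2$. By (A.10), the second term has modulus $\succeq\delta^\kappa$. As $\kappa<1$, equation (2.2) and Step 3 give $\|\tilde h-h\|_1\succeq\delta^\kappa$.

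Clipping $\hat\mu$ to $[-1,1]$ does not increase its loss under either model. After clipping, the two losses sum to

$$\|\hat\mu g-h\|_1+\|\hat\mu\tilde g-\tilde h\|_1\ge\|\tilde h-h\|_1-\|\tilde g-g\|_1\succeq\delta^\kappa,$$

because $\|\tilde g-g\|_1\preceq\delta$.

For the placebo density, consider $I=[T-1/W,T+1/W]$. Markov's inequality and (A.10) give $\max_I|P|\ge|P'(T)|/(m^2W)\succeq\delta^\kappa$. On $I$, we have $v_1\ge c\rho$ and $|V-1|\ge|P|/2$. Therefore

$$\|\tilde f-f\|_1\ge\max_I|\tilde v-v|\succeq\delta^\kappa.$$

Finally, take $\delta=n^{-1/2-\eta}$ for a fixed $\eta>0$. By Step 5, the total variation distance between the two laws of the data tends to zero. Both minimax risks are therefore at least $n^{-(1/2+\eta)\kappa-o(1)}$. Since $\eta$ is arbitrary, the theorem follows. ∎

### A.6. Proof of Corollary 2

For every $\gamma\in(1,2]$, we have $\mathcal F(a,\gamma,M/e)\subset\mathcal F(a,1,M)$. Apply Theorem 2 with $M/e$ in place of $M$. By (4.1), $\kappa\to0$ as $\gamma\downarrow1$. ∎
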